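# Computing spectra – A short proof of the Solvability Complexity Index classification for bounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel classified four problems for a bounded operator on $l^2(\mathbb N)$ given by its matrix entries: computing the spectrum, the essential spectrum and the pseudospectra, and deciding whether a point lies in the spectrum. Their theorem says how many successive limits each problem needs and what error control is possible. We give a short self-contained proof of it, for the same classes of operators, with the same auxiliary data, and with inexact input. Only one-limit algorithms are constructed directly, and a general lemma supplies the other limits. The proofs that two or three limits are necessary rest on one category lemma.

## 1. Introduction

This paper gives a short proof of the classification theorem for the computational spectral problem. The problem is to approximate spectral sets of $A\in\mathcal B(l^2(\mathbb N))$ by algorithms that each read finitely many matrix entries. Hansen [13] showed that three successive limits suffice for the spectrum. Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel [1, Theorem 7.5] showed that two do not, and located thirty such problems in the Solvability Complexity Index (SCI) hierarchy. We prove all thirty classifications. The separate theorems of [1] on Schrödinger operators and linear systems are not considered here.

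The proof differs from that of [1, §10] in three main ways.

*Only one-limit algorithms are constructed:* Much of the work in building a tower of algorithms goes into making every intermediate limit exist and be non-empty. We do this once. If a problem can be solved given certain real numbers, and these numbers are limits, then it can be solved without them using one more limit. The spectrum and the essential spectrum then come from the same grid search.

*Test vectors replace singular values:* We search for finitely supported rational unit vectors $x$ with a small residual $\|(A-z)x\|$. This removes the local minimisation routine of [1] and its error analysis. For a normal operator, the vector found is already an approximate eigenvector. The price is speed: the algorithms of [1] can be used in practice, whereas exhaustive search only establishes the classification.

*One decision problem gives all three-limit lower bounds:* The proof in [1] uses two combinatorial decision problems, each with its own category argument, and three different embeddings into operators. We use one decision problem and two direct sums built from the same blocks.

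## 2. The main results

The precise statement is Theorem 5.2. Informally, $\Sigma_k$ means $k$ limits with the last one approaching from inside, and $\Pi_k$ means $k$ limits with the last one approaching from outside. The proof explains the main upper bounds by the following count.

| How the answer is described | Off-diagonal decay known | Not known |
|---|---|---|
| Some residual is small (pseudospectra, and spectra under a known resolvent bound) | $\Sigma_1$ | $\Sigma_2$ |
| Infima of residuals vanish (spectra, essential spectra, membership) | $\Pi_2$ | $\Pi_3$ |

Moving down costs one limit, for the infimum. Moving right costs one limit, for the residual itself. As in [1], the $\Sigma_1$ entry needs a rate for the decay and, for higher-order pseudospectra, a bound on $\|A\|$. Spectra and pseudospectra of compact operators need just one limit, but admit neither kind of error control.

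## 3. Connections to previous work

***Spectral computations:*** Approximating the resolvent norm through rectangular truncations of $A-z$ and its adjoint is Hansen's method [13]. Algorithms with error control are developed in [1, 9, 10], and inclusion sets for band operators in [6]. Colbrook's monograph [8] treats the subject systematically. We have not had access to its text, and our comparisons are with the articles cited here.

Two classical facts are reproved below in a few lines. One is continuity of the spectrum at a compact operator [16]. The other is that resolvent norms have no local maxima. This goes back to Globevnik [11] and Daniluk (see [2]), whose type of argument we follow; for powers of the resolvent see [13, 18].

***Computability theory:*** Proposition 6.1 is a form of the limit lemma of Shoenfield [19] (see also [12]). Its version for real numbers is familiar in computable analysis [3], and Neumann and Pauly [15] connected that subject with the SCI. The device in its proof is related to the two-interval device used several times in [1]. The two parts of Proposition 6.3 correspond to positive and negative information about a closed set [5]. Enumerating the spectrum of a self-adjoint operator from inside goes back to [17, 4]. We claim no novelty for these principles. The contribution is to derive the upper bounds of [1] from them.

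***Lower bounds:*** The category argument in Lemma 6.5(ii) is the one used for the first decision problem in [1, §10.6], shortened by Baire's theorem on points of continuity. Colbrook [7] developed the link between the SCI and Baire classes into a general method, of which we need only the easy direction. Our operators $E(a)$ are a variant of the corner blocks of [1]. Growing Jordan blocks, and shifting the summands of a direct sum by a null sequence, also appear there. Combining these ingredients in (6.7) is what makes a second decision problem unnecessary.

## 4. The Solvability Complexity Index hierarchy and towers of algorithms

We recall the framework of [1]. A computational problem consists of a domain $\Omega$, a set $\Lambda$ of complex functions on $\Omega$ called evaluations, and a map $\Xi$ from $\Omega$ to a metric space $\mathcal M$. Here $\mathcal M$ is either the space of non-empty compact subsets of $\mathbb C$ with the Hausdorff metric, or the discrete ordered space $\{\mathit{No}<\mathit{Yes}\}$. We write $\mathcal N_\delta(S)$ for the closed $\delta$-neighbourhood of $S$.

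**Definition 4.1 (Algorithms and towers).** A *general algorithm* is a map $\Gamma:\Omega\to\mathcal M$ together with finite sets $\Lambda_\Gamma(A)\subset\Lambda$, such that $\Gamma(B)=\Gamma(A)$ and $\Lambda_\Gamma(B)=\Lambda_\Gamma(A)$ whenever $A$ and $B$ agree on $\Lambda_\Gamma(A)$. A *tower of height $k$* is a family of algorithms with
$$\Xi(A)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(A)\qquad(A\in\Omega),$$
where every limit exists in $\mathcal M$. The result of the first $k-1$ limits is denoted by $\Gamma_{n_k}(A)$.

**Definition 4.2 (Arithmetic towers and inexact input).** A *table* for $A$ gives, for each $u\in\Lambda$ and $l\in\mathbb N$, a point of $\mathbb Q[\mathrm i]$ within $2^{-l}$ of $u(A)$. An *arithmetic tower* is executed by one Turing machine, which receives $(n_k,\dots,n_1)$ and has oracle access to a table. It must halt, and the limits must exist, for every table. The intermediate limits may depend on the table.

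**Definition 4.3 (The hierarchy).** Let $\alpha=G$ for general towers and $\alpha=A$ for arithmetic towers. For $k\ge1$, a problem belongs to

- $\Delta^\alpha_{k+1}$ if it has a tower of height $k$;
- $\Delta_1^\alpha$ if it has a tower of height one with $d(\Gamma_n(A),\Xi(A))\le2^{-n}$;
- $\Sigma_k^\alpha$ if it has a tower of height $k$ with $\Gamma_{n_k}(A)\subset\mathcal N_{2^{-n_k}}(\Xi(A))$;
- $\Pi_k^\alpha$ if it has a tower of height $k$ with $\Xi(A)\subset\mathcal N_{2^{-n_k}}(\Gamma_{n_k}(A))$.

For decision problems, $\Pi^\alpha_k$ requires instead that $\Gamma_{n_k}(A)$ be non-increasing in $n_k$.

Rounding turns exact input into a table. Our upper bounds therefore also hold for exact input and in the Blum–Shub–Smale model. For the same reason our lower bounds, proved for exact input, also hold for inexact input.

## 5. Main theorem on the general computational spectral problem

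Let $P_n$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_n\}$, with $P_0=0$. Put $\|T^{-1}\|^{-1}=0$ when $T$ is not invertible. The four problem functions are the spectrum $\operatorname{sp}(A)$, the sets
$$\operatorname{sp}_{\rm ess}(A)=\{z:A-z\text{ is not Fredholm}\},\qquad
\operatorname{sp}_{N,\epsilon}(A)=\operatorname{cl}\{z:\|(A-z)^{-2^N}\|^{-1}<\epsilon^{2^N}\},$$
and the answer to "is $z_0\in\operatorname{sp}(A)$?". The parameters $N\in\mathbb Z_{\ge0}$, $\epsilon>0$ and $z_0\in\mathbb C$ are fixed.

Write $\Omega_{\rm B},\Omega_{\rm N},\Omega_{\rm SA},\Omega_{\rm C},\Omega_{\rm D}$ for the bounded, normal, self-adjoint, compact and real diagonal operators in $\mathcal B(l^2(\mathbb N))$. We take $z_0$ real for $\Omega_{\rm SA}$ and $\Omega_{\rm D}$, and non-zero for $\Omega_{\rm C}$.

Let $f:\mathbb N\to\mathbb N$ be increasing with $f(m)>m$. The class $\Omega_f$ consists of the bounded operators with
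$$D_{f,m}(A):=\max\{\|(I-P_{f(m)})AP_m\|,\ \|(I-P_{f(m)})A^*P_m\|\}\longrightarrow0 .$$
Let $g:[0,\infty)\to[0,\infty)$ be continuous and tend to infinity, with $0<g(r)\le r$ for $r>0$. The class $\Omega_g$ consists of the bounded operators with
$$\|(A-z)^{-1}\|^{-1}\ge g(\operatorname{dist}(z,\operatorname{sp}(A)))\qquad(z\in\mathbb C).$$
Put $\Omega_{fg}=\Omega_f\cap\Omega_g$.

**Remark 5.1 (Assumptions on $\Lambda$).** The evaluations are the matrix entries, the constant $\epsilon$ or $z_0$, and, where the class involves them, the values of $f$ on $\mathbb N$ and of $g$ on $\mathbb Q_{>0}$. For the $\Sigma_1$ classifications only, we are also given a null sequence $c_m\ge D_{f,m}(A)$ and, for $\operatorname{sp}_{N,\epsilon}$ with $N>0$, a bound $b\ge\|A\|$. These are the assumptions of [1, Remarks 7.3 and 7.6].

A spectral problem for normal operators is in $\Sigma_1^{A,\rm eigv}$ if it has a $\Sigma_1^A$ tower that also returns, for each $\lambda\in\Gamma_n(A)$, a vector $\xi$ with $|\|\xi\|-1|\le2^{-n}$ and $\|(A-\lambda)\xi\|\le2^{-n}$.

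**Theorem 5.2 (Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel).** *With the evaluations of Remark 5.1, the following classifications hold. An entry $\mathcal S\setminus\mathcal R$ means that the problem lies in $\mathcal S$ and not in $\mathcal R$.*

| Domain | $\operatorname{sp}$ | $\operatorname{sp}_{\rm ess}$ | $\operatorname{sp}_{N,\epsilon}$ | $z_0\in\operatorname{sp}$? |
|---|---|---|---|---|
| $\Omega_{\rm B}$ | $\Pi_3^A\setminus\Delta_3^G$ | $\Pi_3^A\setminus\Delta_3^G$ | $\Sigma_2^A\setminus\Delta_2^G$ | $\Pi_3^A\setminus\Delta_3^G$ |
| $\Omega_g,\ \Omega_{\rm N},\ \Omega_{\rm SA}$ | $\Sigma_2^A\setminus\Delta_2^G$ | $\Pi_3^A\setminus\Delta_3^G$ | $\Sigma_2^A\setminus\Delta_2^G$ | $\Pi_3^A\setminus\Delta_3^G$ |
| $\Omega_f$ | $\Pi_2^A\setminus\Delta_2^G$ | $\Pi_2^A\setminus\Delta_2^G$ | $\Sigma_1^A\setminus\Delta_1^G$ | $\Pi_2^A\setminus\Delta_2^G$ |
| $\Omega_{fg}$ | $\Sigma_1^A\setminus\Delta_1^G$ | $\Pi_2^A\setminus\Delta_2^G$ | $\Sigma_1^A\setminus\Delta_1^G$ | $\Pi_2^A\setminus\Delta_2^G$ |
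| $\Omega_f\cap\Omega_{\rm N}$ | $\Sigma_1^{A,\rm eigv}\setminus\Delta_1^G$ | | | |
| $\Omega_{\rm D}$ | | $\Pi_2^A\setminus\Delta_2^G$ | | $\Pi_2^A\setminus\Delta_2^G$ |
| $\Omega_{\rm C}$ | $\Delta_2^A\setminus(\Sigma_1^G\cup\Pi_1^G)$ | | $\Delta_2^A\setminus(\Sigma_1^G\cup\Pi_1^G)$ | $\Pi_2^A\setminus\Delta_2^G$ |

*Without $c_m$ and $b$, the pseudospectrum on $\Omega_f$ is still in $\Delta_2^A$. The lower bounds for $\Omega_{\rm C}$ also hold for self-adjoint compact operators, with $z_0$ real and non-zero.*

## 6. Proof of Theorem 5.2

We start with three propositions. The upper bounds are read off from them in §§6.1–6.5, apart from the two $\Delta_2^A$ bounds, which are proved directly. The lower bounds are in §6.6. Upper bounds pass to the left, and lower bounds to the right, along
$$\Omega_{\rm SA}\subset\Omega_{\rm N}\subset\Omega_g\subset\Omega_{\rm B},\qquad
\Omega_{\rm D}\subset\Omega_f\cap\Omega_{\rm N}\subset\Omega_{fg}\subset\Omega_f,\qquad \Omega_{\rm C}\subset\Omega_f .$$
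When no $f$ is given we set $f(m)=m+1$. For normal operators we may take $g(r)=r$.

We use the usual test for Hausdorff convergence. Uniformly bounded non-empty compact sets $\Gamma_n$ converge to a compact set $S$ if $\operatorname{dist}(s,\Gamma_n)\to0$ for all $s$ in a dense subset of $S$, and all cluster points of sequences $z_n\in\Gamma_n$ lie in $S$.

Call a family of real functions $u_j$ on $\Omega$ *computable* if one machine, given $j$, $l$ and any table for $A$, returns a rational within $2^{-l}$ of $u_j(A)$. The index $j$ may encode any finite rational data.

**Proposition 6.1 (Limit lemma).** *Let $u_j=\lim_n u_{j,n}$ pointwise on $\Omega$, where $(u_{j,n})$ is computable. Suppose that a problem is in $\Sigma_k^A$ (respectively $\Pi_k^A$) when the $u_j$ are added to $\Lambda$. Then it is in $\Sigma_{k+1}^A$ (respectively $\Pi_{k+1}^A$) without them.*

*Proof.* Fix a table for $A$ and compute rationals $t_{j,n}$ within $2^{-n}$ of $u_{j,n}(A)$, so that $t_{j,n}\to u_j(A)$. Put $q_{j,l,1}=t_{j,1}$ and
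$$q_{j,l,n}=\begin{cases}q_{j,l,n-1}&\text{if }|t_{j,n}-q_{j,l,n-1}|\le2^{-l},\\ t_{j,n}&\text{otherwise.}\end{cases}$$
Since $(t_{j,n})_n$ is Cauchy, $q_{j,l,n}$ changes only finitely often as $n$ grows. Its final value $q_{j,l}$ is within $2^{-l}$ of $u_j(A)$, so $(q_{j,l})$ is a table for the added evaluations.

Let $\Gamma_{n_k,\dots,n_1}$ be the given tower. Define $\Gamma'_{n_k,\dots,n_1,n}$ by running its machine for $n$ steps, answering queries about the $u_j$ with $q_{j,l,n}$. If no element of $\mathcal M$ has been returned by then, return a fixed one.

The run on the table $(q_{j,l})$ halts after finitely many steps and queries. For all large $n$, our run coincides with it. Thus the limit in $n$ exists and equals the output of $\Gamma_{n_k,\dots,n_1}$ on this one table. The remaining limits and the error control are inherited. ∎

We now introduce the numbers to which this is applied. Let $X_n$ be the finite set of unit vectors in $\operatorname{ran}P_n$ with entries in $\frac1{n!}\mathbb Z[\mathrm i]$, and let $X$ be the union of this increasing sequence. Rational points are dense in Euclidean spheres, so $X\cap\ker P_k$ is dense in the unit sphere of $\ker P_k$. For $p\ge1$ and $k\ge0$, define the *residuals* and their infima by
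$$\rho_p(z,x)=\min\{\|(A-z)^px\|,\ \|(A^*-\bar z)^px\|\},\qquad
\gamma_k(z)=\inf_{x\in X\cap\ker P_k}\rho_1(z,x).$$
Each $\gamma_k$ is $1$-Lipschitz. An operator $T$ is invertible exactly when $T$ and $T^*$ are bounded below, and then both optimal lower bounds equal $\|T^{-1}\|^{-1}$. Hence
$$\nu_p(z):=\inf_{x\in X}\rho_p(z,x)=\|(A-z)^{-p}\|^{-1},\qquad \operatorname{sp}(A)=\{z:\gamma_0(z)=0\}.\tag{6.1}$$
The function $\nu_p$ is continuous, because $z\mapsto(A-z)^p$ is norm continuous.

**Proposition 6.2 (Counting limits).** *Consider a problem with $\Omega\subset\Omega_{\rm B}$. Let $z$ range over $\mathbb Q[\mathrm i]$ and $x$ over $X$.*

*(i) Fix $p$, and suppose the problem is in $\Sigma_1^A$ when the numbers $\rho_p(z,x)$ are added to $\Lambda$. Then it is in $\Sigma_2^A$. If $\Omega\subset\Omega_f$ and we are given $c_m$ (and $b$, if $p>1$), these numbers are computable, so the problem is in $\Sigma_1^A$.*

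*(ii) Suppose the problem is in $\Pi_1^A$ when $\|A\|$ and all the numbers $\gamma_k(z)$ are added to $\Lambda$. Then it is in $\Pi_3^A$. If $\Omega\subset\Omega_f$, it is in $\Pi_2^A$, without $c_m$ or $b$.*

*Proof.* Put $n_0=n$, $n_{i+1}=f(n_i)$ and
$$L_n(T)=P_{n_p}TP_{n_{p-1}}\cdots P_{n_1}TP_{n_0},\qquad \rho_{p,n}(z,x)=\min_{T\in\{A-z,\,A^*-\bar z\}}\|L_n(T)x\|.$$
These numbers are computable from finitely many matrix entries. Since $P_n\to I$ strongly,
$$\rho_{p,n}(z,x)\to\rho_p(z,x)\qquad\text{for every }A\in\Omega_{\rm B}.\tag{6.2}$$
For both choices of $T$ we have $\|(I-P_{n_{i+1}})TP_{n_i}\|\le D_{f,n_i}(A)$. Inserting the projections into $T^pP_n$ one at a time, from right to left, therefore gives
$$|\rho_{p,n}(z,x)-\rho_p(z,x)|\le(\|A\|+|z|)^{p-1}\sum_{i=0}^{p-1}D_{f,n_i}(A)\qquad(x\in X_n).\tag{6.3}$$

(i) The first claim follows from (6.2) and Proposition 6.1. For the second, the given data yield a computable upper bound for the right side of (6.3) that tends to zero.

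(ii) With $n>k$ in the second formula, we have
$$\|A\|=\lim_n\max_{x\in X_n}\|P_nAx\|,\qquad \gamma_k(z)=\lim_n\min_{x\in X_n\cap\ker P_k}\rho_1(z,x).\tag{6.4}$$
On $\Omega_f$, (6.3) allows us to replace $\rho_1$ by the computable $\rho_{1,n}$ in (6.4), and Proposition 6.1 gives $\Pi_2^A$. In general, (6.4) and Proposition 6.1 give $\Pi_2^A$ with the residuals $\rho_1$ added to $\Lambda$. A second application, using (6.2), gives $\Pi_3^A$ without them. ∎

**Proposition 6.3 (Two one-limit algorithms).** *Let $S=\Xi(A)$ be a non-empty compact set for each $A\in\Omega$.*

*(i) Suppose a machine can list pairs $(z_i,r_i)\in\mathbb Q[\mathrm i]\times\mathbb Q_{>0}$ such that*

- *(a) $\operatorname{dist}(z_i,S)<r_i$ for every $i$;*
- *(b) $S\subset\operatorname{cl}\{z_i:r_i=r\}$ for every $r\in\mathbb Q_{>0}$.*

*Then the problem is in $\Sigma_1^A$.*

*(ii) Suppose $S\subset\{|z|\le\|A\|\}$ is the common zero set of $1$-Lipschitz functions $h_1,h_2,\ldots:\mathbb C\to[0,\infty)$. If $\|A\|$ and the numbers $h_k(z)$, $z\in\mathbb Q[\mathrm i]$, are computable, then the problem is in $\Pi_1^A$.*

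*Proof.* (i) For each $i\le m$, find the first $j$ with $r_j=2^{-m}$ and $|z_j-z_i|<r_i$. It exists by (a) and (b). Let $\Gamma_m$ consist of the points $z_j$ found. By (a), $\Gamma_m\subset\mathcal N_{2^{-m}}(S)$. For rational $r>0$, finitely many of the open discs with centre $z_i$ and radius $r_i=r$ cover $S$, by (b). For large $m$ each of them meets $\Gamma_m$, so $S\subset\mathcal N_{2r}(\Gamma_m)$.

(ii) Compute an integer $M\ge\|A\|+1$, independently of $m$. Using approximations $\tilde h_k(z)$ accurate to $2^{-m}$, put
$$\Gamma_m=\{z\in2^{-m}\mathbb Z[\mathrm i]:\ |z|\le M,\ \ \tilde h_k(z)\le2\cdot2^{-m}\text{ for all }k\le m\}.$$
A grid point nearest to a point of $S$ belongs to $\Gamma_m$. So $\Gamma_m$ is non-empty and $S\subset\mathcal N_{2^{-m}}(\Gamma_m)$. On $\Gamma_m$ we have $h_k\le3\cdot2^{-m}$ for $k\le m$, so all cluster points lie in $S$. ∎

To apply (i), note that a machine can list the true members of a sequence of strict inequalities between computable numbers. At stage $l$ it tests the first $l$ of them with accuracy $2^{-l}$, and lists those it has verified.

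### 6.1. Spectra of compact operators

We show that the spectrum on $\Omega_{\rm C}$ is in $\Delta_2^A$. Let $B_n$ be $P_nAP_n$ with its $n^2$ entries replaced by approximations in $\mathbb Q[\mathrm i]$ accurate to $n^{-2}$. Then $\|B_n-A\|\to0$. The set $\operatorname{sp}(B_n)$ consists of $0$ and the roots of a polynomial over $\mathbb Q[\mathrm i]$, and such roots can be computed to any prescribed accuracy [20]. Output this set with accuracy $1/n$.

It remains to see that $\operatorname{sp}(B_n)\to\operatorname{sp}(A)$. Cluster points lie in $\operatorname{sp}(A)$, because the non-invertible operators form a closed set. Conversely, let $\lambda\in\operatorname{sp}(A)$. As the spectrum is countable, there are arbitrarily small circles about $\lambda$ that avoid it. On such a circle $\|(B_n-z)^{-1}\|\le C$ for some $C$ and all large $n$. If $B_n$ has no spectrum inside the circle, the maximum principle gives $\|(B_n-\lambda)^{-1}\|\le C$. Once $\|A-B_n\|<1/C$, this would make $A-\lambda$ invertible. Hence $\operatorname{dist}(\lambda,\operatorname{sp}(B_n))\to0$.

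### 6.2. Pseudospectrum

Put $p=2^N$ and $U=\{z:\nu_p(z)<\epsilon^p\}$. This set is open, bounded and non-empty, and its closure is $\operatorname{sp}_{N,\epsilon}(A)$.

**Step I: $\Sigma_2^A$ on $\Omega_{\rm B}$ and $\Sigma_1^A$ on $\Omega_f$.** Given the residuals, list all rational pairs $(z,r)$, $r>0$, such that $\rho_p(z,x)<\epsilon^p$ for some $x\in X$. For each $r$, the centres listed are exactly the rational points of $U$. Apply Propositions 6.3(i) and 6.2(i).

**Step II: $\Delta_2^A$ on $\Omega_f$ without $c_m$ or $b$, and hence on $\Omega_{\rm C}$.** Let $\Gamma_n$ consist of those $z\in\frac1{n!}\mathbb Z[\mathrm i]$, $|z|\le n$, for which a $2^{-n}$-approximation of
$$\min_{x\in X_n}\rho_{p,n}(z,x)-\epsilon^p$$
is negative. If there are none, output $\{0\}$. By (6.2), each rational point of $U$ passes the test for all large $n$.

For $|z|>\|A\|$, each factor $P_{n_{i+1}}TP_{n_i}$ of $L_n(T)$ is bounded below by $|z|-\|A\|$ on $\operatorname{ran}P_{n_i}$. So the sets $\Gamma_n$ are uniformly bounded. By (6.3), every cluster point $z$ satisfies $\nu_p(z)\le\epsilon^p$.

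Suppose that such a $z$ is not in $\operatorname{cl}U$. Then $\|(A-z-w)^{-p}\|\le\epsilon^{-p}$ on some disc $|w|\le r$, with equality at $w=0$. Writing $R=(A-z)^{-1}$, we have $(A-z-w)^{-p}=R^p+pwR^{p+1}+\cdots$. For every unit vector $x$, Parseval's identity on $|w|=r$ gives
$$\epsilon^{-2p}\ge\|R^px\|^2+p^2r^2\|R^{p+1}x\|^2\ge\Big(1+\frac{p^2r^2}{\|A-z\|^2}\Big)\|R^px\|^2 .$$
This contradicts $\|R^p\|=\epsilon^{-p}$. Hence $\Gamma_n\to\operatorname{cl}U$.

### 6.3. Spectrum

**Step I: $\Pi_3^A$ on $\Omega_{\rm B}$ and $\Pi_2^A$ on $\Omega_f$.** By (6.1), we may apply Proposition 6.3(ii) with every $h_k=\gamma_0$, and then Proposition 6.2(ii).

**Step II: $\Sigma_2^A$ on $\Omega_g$ and $\Sigma_1^A$ on $\Omega_{fg}$.** Given the residuals, list all rational pairs $(z,r)$, $r>0$, such that
$$\rho_1(z,x)<g(r)\quad\text{for some }x\in X,\tag{6.5}$$
that is, such that $\gamma_0(z)<g(r)$. Condition (b) of Proposition 6.3(i) holds because $\gamma_0$ is continuous and vanishes on the spectrum.

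For (a), the resolvent has norm at most $1/g(r)$ where $\operatorname{dist}(z,\operatorname{sp}(A))=r$, and it vanishes at infinity. By the maximum principle the same bound holds wherever $\operatorname{dist}(z,\operatorname{sp}(A))\ge r$. So no such $z$ satisfies (6.5). Now apply Propositions 6.3(i) and 6.2(i).

**Step III: $\Sigma_1^{A,\rm eigv}$ on $\Omega_f\cap\Omega_{\rm N}$.** Run Step II with $g(r)=r$, and keep the vector $x$ from (6.5) with each listed pair. By normality, $\rho_1(z,x)=\|(A-z)x\|$. Each $z\in\Gamma_m$ was listed with $r=2^{-m}$, so it comes with a unit vector $x$ such that $\|(A-z)x\|<2^{-m}$.

### 6.4. Essential spectrum

An operator $T$ is Fredholm exactly when $T$ and $T^*$ are both bounded below on some $\ker P_k$. Indeed, these lower bounds make the ranges closed and both kernels finite-dimensional. Conversely, if $T$ is Fredholm, write $BT=I+K$ with $B$ bounded and $K$ compact. For large $k$ we have $\|K(I-P_k)\|\le\frac12$, so $\|B\|\|Tx\|\ge\frac12\|x\|$ on $\ker P_k$. The same applies to $T^*$. Therefore
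$$\operatorname{sp}_{\rm ess}(A)=\{z:\gamma_k(z)=0\text{ for all }k\ge1\}.\tag{6.6}$$
This set is non-empty, being a spectrum in the Calkin algebra. Proposition 6.3(ii) with $h_k=\gamma_k$ and Proposition 6.2(ii) give $\Pi_3^A$ on $\Omega_{\rm B}$ and $\Pi_2^A$ on $\Omega_f$.

**Remark 6.4.** The Fredholm definition is the one used in the proof in [1]. The classification is the same for $\bigcap_{K\text{ compact}}\operatorname{sp}(A+K)$. Since invertibility is an open condition, it suffices to intersect over a list $K_1,K_2,\dots$ of the finite matrices over $\mathbb Q[\mathrm i]$. Take $h_k$ to be the function $\gamma_0$ of $A+K_k$. The proof of Proposition 6.2(ii) applies to these functions, because $A+K_k\in\Omega_f$ whenever $A\in\Omega_f$. Our lower bounds for the essential spectrum use self-adjoint operators, for which the two definitions agree.

### 6.5. Determining if a point lies in the spectrum

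Given $\gamma_0$ at rational points, the Lipschitz bound lets us compute rationals $q_l$ within $2^{-l}$ of $\gamma_0(z_0)$. Let $\Gamma_m=\mathit{Yes}$ exactly when $q_l\le2^{-l}$ for all $l\le m$. These answers are non-increasing, and their limit is *Yes* exactly when $\gamma_0(z_0)=0$. Proposition 6.2(ii) gives $\Pi_3^A$ on $\Omega_{\rm B}$ and $\Pi_2^A$ on $\Omega_f$. All the upper bounds are now proved.

### 6.6. Lower bounds

Identify subsets of $\mathbb N$ with points of $\mathcal C=\{0,1\}^{\mathbb N}$, and give $\mathcal C$ and $\mathcal C^{\mathbb N}$ the product topology. We use Baire's theorem [14, Theorem 24.14]: a pointwise limit of continuous real functions on a compact metric space is continuous at every point of a dense $G_\delta$ set. Say that a real function *separates* two sets if, for some $s<t$, it is at most $s$ on one and at least $t$ on the other.

**Lemma 6.5.** *(i) No pointwise limit of continuous real functions on $\mathcal C$ separates the finite sets from the infinite sets.*

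*(ii) No iterated pointwise limit $\phi=\lim_m\lim_n\phi_{m,n}$ of continuous real functions on $\mathcal C^{\mathbb N}$ separates*
$$Y=\{(a_j):\text{every }a_j\text{ is finite}\}\quad\text{from}\quad Z=\{(a_j):\text{only finitely many }a_j\text{ are finite}\}.$$

*Proof.* (i) Both families are dense, so a separating function has no point of continuity.

(ii) Suppose otherwise. After an affine change, $\phi\le0$ on $Y$ and $\phi\ge1$ on $Z$. Put $\phi_m=\lim_n\phi_{m,n}$. We fix the digits of a point $(a_j)$ in stages. Before stage $k$, the sets $a_1,\dots,a_{k-1}$ are fixed and finite, and finitely many other digits are fixed. Let $Q_k$ be the compact space of all completions of these choices.

The completions in which $a_k,a_{k+1},\dots$ are all infinite form a dense $G_\delta$ in $Q_k$. So one of them, say $y$, is a point of continuity of every $\phi_m|_{Q_k}$. Since $y\in Z$, there is $m_k\ge k$ with $\phi_{m_k}(y)>\frac12$. Fix finitely many more digits as in $y$, so that $\phi_{m_k}>\frac12$ on all completions. Then set the remaining digits of $a_k$ to zero. This ends stage $k$.

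The resulting point lies in $Y$, yet $\phi_{m_k}>\frac12$ there for every $k$. This is a contradiction. ∎

The lemma is applied as follows. Let $a\mapsto A(a)\in\Omega$ be a family, indexed by $\mathcal C$ or $\mathcal C^{\mathbb N}$, in which each matrix entry depends on finitely many digits of $a$ and all other evaluations are constant. For any general algorithm $\Gamma$, the output $\Gamma(A(a))$ is then locally constant in $a$. So if $\theta:\mathcal M\to\mathbb R$ is continuous, a tower of height $k$ expresses $\theta(\Xi(A(a)))$ as a $k$-fold limit of continuous functions. We take $\theta$ to be the distance from a fixed point of $\mathbb C$, or the indicator of *Yes*.

We need two constructions.

*A kernel that detects finiteness.* For $a=\{i_1<i_2<\cdots\}\subset\mathbb N$, put $i_0=0$. Let $E(a)$ exchange $e_{i_{r-1}+1}$ and $e_{i_r}$ for each $i_r\in a$; these two vectors may coincide. If $a$ has exactly $s<\infty$ elements, let $E(a)e_{i_s+1}=0$. Let $E(a)$ fix all other basis vectors.

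The $(i,i)$ entry is $1$ when both or neither of $i-1$ and $i$ lie in $a\cup\{0\}$. For $i<j$, the $(i,j)$ and $(j,i)$ entries are $1$ when $i-1$ and $j$ are consecutive elements of $a\cup\{0\}$. All other entries vanish, so each entry depends on finitely many digits. The operator $E(a)$ is self-adjoint with spectrum in $\{-1,0,1\}$. Its kernel has dimension one if $a$ is finite, and is zero otherwise.

*Two direct sums that count kernels.* Let $E_1,E_2,\dots$ be self-adjoint operators with spectra in $\{-1,0,1\}$ and kernels of dimension at most one. Put $F=\{j:\ker E_j\ne0\}$. With $J_j$ the nilpotent $j\times j$ Jordan block and $I_j$ the identity on $\mathbb C^j$, define
$$H=\bigoplus_{j\ge1}(E_j+2^{-j}),\qquad W=\bigoplus_{j\ge1}(3E_j\otimes I_j+I\otimes J_j).\tag{6.7}$$
Splitting each $E_j$ into its eigenspaces gives unitary equivalences
$$H\cong\operatorname{diag}(2^{-j})_{j\in F}\oplus H',\qquad W\cong\Big(\bigoplus_{j\in F}J_j\Big)\oplus(3+C_+)\oplus(-3+C_-).$$
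Here $H'$ is self-adjoint with no spectrum in $(-\frac12,\frac12)$, the $C_\pm$ are contractions, and some summands may be absent. Also $\|(J_j-1)x\|=j^{-1/2}$ for the unit vector $x=j^{-1/2}(1,\dots,1)$. It follows that
$$\begin{aligned}
F\text{ infinite}&\ \Longrightarrow\ 0\in\operatorname{sp}_{\rm ess}(H)\subset\operatorname{sp}(H),\quad 1\in\operatorname{sp}(W);\\
F\text{ finite}&\ \Longrightarrow\ 0\notin\operatorname{sp}(H),\quad \operatorname{dist}(0,\operatorname{sp}_{\rm ess}(H))\ge\tfrac12,\quad\operatorname{dist}(1,\operatorname{sp}(W))\ge1 .
\end{aligned}\tag{6.8}$$

For a self-adjoint operator, $\operatorname{sp}_{N,\epsilon}=\mathcal N_\epsilon(\operatorname{sp})$. In Steps III and V we let $\Xi$ denote this set, allowing $\epsilon=0$ so as to include the spectrum.

**Step I: The $\notin\Delta_3^G$ statements.** For $(a_j)\in\mathcal C^{\mathbb N}$ take $E_j=E(a_j)$, so that $F=\{j:a_j\text{ is finite}\}$. Enumerate the natural bases of the two direct sums, independently of $(a_j)$. By (6.8) and Lemma 6.5(ii), no tower of height two computes $\operatorname{sp}(W)$, computes $\operatorname{sp}_{\rm ess}(H)$, or decides whether $z_0\in\operatorname{sp}(H+z_0)$. Here $W\in\Omega_{\rm B}$ and $H\in\Omega_{\rm SA}$. The operator $H+z_0$ is normal, and self-adjoint when $z_0$ is real.

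**Step II: The $\notin\Delta_2^G$ statements for $\Omega_f$, $\Omega_{fg}$ and $\Omega_{\rm D}$.** For $a\in\mathcal C$, let $E_j$ be the scalar $0$ if $j\in a$ and the scalar $1$ otherwise, so that $F=a$. By (6.8) and Lemma 6.5(i), the same three problems have no tower of height one. Now $H$ and $H+z_0$ are diagonal, and $W$ is bidiagonal, so $W\in\Omega_f$.

**Step III: Spectrum and pseudospectrum on $\Omega_{\rm SA}$ are not in $\Delta_2^G$.** The distance from $0$ to $\Xi((1+\epsilon)E(a))$ is $0$ if $a$ is finite and $1$ otherwise. Apply Lemma 6.5(i).

**Step IV: Membership on $\Omega_{\rm C}$ is not in $\Delta_2^G$.** For $a=\{i_1<i_2<\cdots\}$ put $v=\sum_r2^{-r/2}e_{i_r}$. Each coordinate of $v$ depends on finitely many digits, and $\|v\|=1$ exactly when $a$ is infinite. The operator $z_0vv^*$ has spectrum $\{0,z_0\|v\|^2\}$. As $z_0\ne0$, this contains $z_0$ exactly when $a$ is infinite. Apply Lemma 6.5(i). The operator is self-adjoint when $z_0$ is real.

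**Step V: Impossibility of error control.** Suppose that each entry of $C_k$ equals the corresponding entry of $C$ for large $k$, and that $\Xi(C_k)=S'$ for all $k$. Put $S=\Xi(C)$. For any tower of height one and any $n$, we have $\Gamma_n(C_k)=\Gamma_n(C)$ for large $k$. Letting $n\to\infty$, we see that a $\Sigma_1^G$ tower forces $S\subset S'$, and a $\Pi_1^G$ tower forces $S'\subset S$.

On $\Omega_{\rm C}$, take $t=1+\epsilon$ and the self-adjoint operators
$$C=te_1e_1^*,\qquad C_k=t(e_1+e_k)(e_1+e_k)^*\quad(k\ge2).$$
Their spectra are $\{0,t\}$ and $\{0,2t\}$. Thus $t\in S\setminus S'$ and $2t\in S'\setminus S$, which excludes $\Sigma_1^G\cup\Pi_1^G$.

On $\Omega_{\rm D}$, take $C=0$ and $C_k=te_ke_k^*$ with any fixed $t>0$. The same data $c_m\ge0$ and $b\ge t$ are valid for all these operators. Since $t+\epsilon\in S'\setminus S$, the problem is not in $\Pi_1^G$, and hence not in $\Delta_1^G$. This gives the remaining lower bounds, for $\Omega_f\cap\Omega_{\rm N}$, $\Omega_{fg}$ and $\Omega_f$, and completes the proof of Theorem 5.2. ∎
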